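\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Sharp Regularity Threshold for State Constraints in Optimal
Control of Stochastic Evolution Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng, Shi and Tang proved a maximum principle for a stochastic evolution
equation with jumps in a Gelfand triple $V\subset H\subset V^*$, with a convex
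control domain and a terminal expectation constraint that is differentiable on
$H$. We find the exact range of $\theta\in(0,1)$ for which $H$ can be replaced
by $[H,V]_\theta$, when the controls and free terms are square integrable with
weight $(T-t)^{-\theta}$. The threshold $\theta_*$ depends only on the ratio
$\alpha/M$ of the coercivity constant to the bound of the drift operator, and on
the coefficient $\kappa\ge\frac12$ of the noise operator in the coercivity
condition. It equals $2\alpha/(\alpha+M)$ if $\kappa\ge(\alpha+M)/(2M)$.
Otherwise the noise lowers it strictly, to the first root of an explicit
confluent hypergeometric equation. For $\theta<\theta_*$ the maximum principle
holds for every system with these constants. For each $\theta\in[\theta_*,1)$ it
fails for a system in $L^2(0,\pi)$ with nonlocal random operators, although that
system has a unique optimal control and a classically solvable adjoint equation.
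\end{abstract}

\section{Introduction}

Let $V\subset H\subset V^*$ be a Gelfand triple, $W$ a real Brownian motion and
$\tilde\mu$ a compensated Poisson random measure. We consider the system
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)={}&[A(t)X(t)+b(t,X(t),u(t))]dt+[B(t)X(t)+g(t,X(t),u(t))]dW(t)\\
&+\int_E\sigma(t,e,X(t-),u(t))\tilde\mu(de,dt),\\
X(0)={}&x_0\in H,
\end{aligned}\right.
\end{equation}
whose control takes values in a convex set. The aim is to minimize
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tl(t,X(t),u(t))dt+\Phi(X(T))\Big]
\end{equation}
under the state constraint
\begin{equation}\label{constraint}
\E[\phi(X(T))]=0 .
\end{equation}
The operators $A$ and $B$ are merely predictable in $(t,\omega)$. They satisfy
\begin{equation}\label{coercive}
-\la Ax,x\ra+\lambda_0\|x\|_H^2\ge\alpha\|x\|_V^2+\kappa\|Bx\|_H^2,
\qquad \|Ax\|_{V^*}\le M\|x\|_V,\qquad x\in V,
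\end{equation}
where $0<\alpha<M$ and $\kappa\ge\frac12$. The classical coercivity condition is
the case $\kappa=\frac12$.

Maximum principles for stochastic evolution equations without jumps can be found
in \cite{Ben,DM,LZ}. Equations with jumps were treated by Tang and Meng
\cite{TM}, and recently, with delays, by Liu and Wang \cite{LW}. Meng, Shi and
Tang \cite{MST} added the constraint \eqref{constraint} and obtained a multiplier
rule under \eqref{coercive} with $\kappa=1$. In these abstract results the
terminal functions are differentiable on the state space $H$. When $H$ is an
$L^2$ space, this excludes constraints on point values or on Sobolev norms of
$X(T)$. Such constraints are defined only on a space $H_\theta=[H,V]_\theta$ with
$\theta>0$.

Whether they can be allowed depends on how much smoothing \eqref{coercive}
guarantees. A small gain of regularity is known in the deterministic case, see
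Disser, ter Elst and Rehberg \cite{DER}. Bechtel and Veraar \cite{BV} proved a
small gain for equations with Wiener noise and symmetric $A$. In the opposite
direction, Bechtel, Mooney and Veraar \cite{BMV}, building on \cite{Mo}, showed
that the gain cannot be uniform in $\alpha/M$. These results do not identify the
optimal exponent for given constants. The coefficient $\kappa$ is known to govern
the moments of order greater than two \cite{BrV,GHV}. We shall see that it also
governs spatial regularity in mean square.

Our purpose is to determine how far the theorem of \cite{MST} extends along the
scale $H_\theta$, $0<\theta<1$. Controls and free terms are taken square
integrable with weight $(T-t)^{-\theta}$, as is needed even for the stochastic
heat equation. We define a number $\theta_*=\theta_*(\alpha/M,\kappa)$ and prove
the following.
\begin{itemize}
\item We have $\alpha/M\le\theta_*\le2\alpha/(\alpha+M)$, with equality on the
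right if and only if $\kappa\ge(\alpha+M)/(2M)$. For smaller $\kappa$, and so
always under the classical condition, $\theta_*$ is the first root of an
equation involving Kummer's function (Theorem \ref{thm:exponent}).
\item If $\theta<\theta_*$, the maximum principle holds for $\Phi$ and $\phi$
that are $C^1$ on $H_\theta$ with derivatives of linear growth (Theorem
\ref{thm:smp}). No symmetry, compactness or time regularity is assumed.
\item If $\theta\ge\theta_*$, the endpoint included, the terminal state can lie
outside $H_\theta$ with positive probability (Theorem \ref{thm:linear}).
Assuming that all terminal states lie in a bounded subset of
$L^2(\Omega;H_\theta)$ does not help: the maximum principle can still fail, for
the constraint $\E\|X(T)\|_{H_\theta}^2=1$ (Theorem \ref{thm:fail}).
\end{itemize}
In particular, the value $\kappa=1$ used in \cite{MST} is the smallest for which
the noise leaves the threshold unchanged at every ratio $\alpha/M$. Sharpness
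refers to the class of all systems satisfying \eqref{coercive}. Our examples are
set in $H_0^1(0,\pi)\subset L^2(0,\pi)$ and use nonlocal operators, and particular
differential equations may be more regular.

Several ingredients are borrowed. Weighted $L^2$ estimates under a restriction on
the ellipticity ratio are a classical tool for deterministic systems, see
Koshelev \cite{Ko} and Kalita \cite{Ka}, and we claim no priority for the
regularity exponent in the deterministic case. The passage from a quadratic
inequality to a Riccati equation is Jacobi's method. Prescribing a singular
solution and then fitting the operator to it is the approach of \cite{Fa,Mo}. The
contributions here are the exact effect of the noise operator, the random
construction which attains it, and the validity and failure of the maximum
principle on the two sides of the threshold.

Section 2 states the problem and the assumptions. Section 3 defines and computes
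$\theta_*$. Section 4 proves the maximum principle, and Section 5 contains the
counterexamples. The standard facts that we use about forward and backward
equations are collected in the Appendix.

\section{Problem formulation}

Let $(\Omega,\mathscr F,\mathbb P)$ carry a real Brownian motion $W$ and an
independent Poisson random measure on $E\times[0,T]$ with intensity $\nu(de)dt$.
Here $E\subset\mathbb R$ is a Borel set and $\nu(E)<\infty$. The compensated
measure is $\tilde\mu$, and $(\mathscr F_t)$ is the augmented natural filtration.

The spaces $V$ and $H$ are separable real Hilbert spaces, with $V$ continuously
and densely embedded in $H$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm
and inner product of $H$, and $|\cdot|_\nu$ and $(\cdot,\cdot)_\nu$ for those of
$L^2(E,\nu;H)$. Let $\Lambda$ be the positive self-adjoint operator with
$D(\Lambda^{1/2})=V$ and $\|x\|_V=|\Lambda^{1/2}x|$. It has a bounded inverse, and
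it generates the scale $H_\beta$, $\beta\in\mathbb R$, with norms
$\|x\|_\beta=|\Lambda^{\beta/2}x|$. Thus $H_1=V$, $H_{-1}=V^*$, and
$H_\theta=[H,V]_\theta$ for $0<\theta<1$. The pairing of $H_{-\beta}$ with
$H_\beta$ is $\la\cdot,\cdot\ra$, and $\Pi_n=1_{[0,n]}(\Lambda)$. The letter $K$
denotes constants that may change from line to line.

Fix $\theta\in(0,1)$. For processes with values in a Hilbert space, $M^2_\theta$
denotes the class of predictable $F$ with
\[
\|F\|_{M^2_\theta}^2=\E\int_0^T(T-t)^{-\theta}\|F(t)\|^2dt<\infty .
\]
Let $U_{ad}$ be a nonempty convex Borel subset of a separable Hilbert space $U$.

\begin{definition}
The set $\mathcal A$ of admissible controls consists of the $U_{ad}$-valued
processes in $M^2_\theta$.
\end{definition}

If $U_{ad}$ is bounded, every predictable $U_{ad}$-valued process is admissible.
The constants $0<\alpha<M$ and $\kappa\ge\frac12$ are fixed throughout.

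\begin{assumption}\label{ass:op}
The maps $A:[0,T]\times\Omega\to\mathscr L(V,V^*)$ and
$B:[0,T]\times\Omega\to\mathscr L(V,H)$ are weakly predictable. For some
$\lambda_0\ge0$, they satisfy \eqref{coercive} at every $(t,\omega)$.
\end{assumption}

This implies $|Bx|\le K\|x\|_V$.

\begin{assumption}\label{ass:coef}
\begin{enumerate}
\item[]
\item[(i)] The $H$-valued maps $b,g,\sigma$ and the real map $l$ are jointly
measurable, with the predictable $\sigma$-field on $[0,T]\times\Omega$. They are
G\^ateaux differentiable in $(x,u)\in H\times U$, with continuous derivatives.
\item[(ii)] The derivatives of $b,g,\sigma$ are uniformly bounded. The processes
$b(\cdot,0,0)$ and $g(\cdot,0,0)$, and the $L^2(E,\nu;H)$-valued process
$\sigma(\cdot,\cdot,0,0)$, belong to $M^2_\theta$.
\item[(iii)] $|l|\le K(1+|x|^2+\|u\|_U^2)$ and
$|l_x|+\|l_u\|_U\le K(1+|x|+\|u\|_U)$.
\item[(iv)] The maps $\Phi,\phi:\Omega\times H_\theta\to\mathbb R$ are
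$\mathscr F_T\otimes\mathscr B(H_\theta)$-measurable and of class $C^1$ on
$H_\theta$. They satisfy $|\Phi(0)|+|\phi(0)|\le K$ and
$\|\Phi_x(x)\|_{-\theta}+\|\phi_x(x)\|_{-\theta}\le K(1+\|x\|_\theta)$.
\end{enumerate}
\end{assumption}

The setting of \cite{MST} corresponds to $\theta=0$ and $\kappa=1$. By Lemma
\ref{lem:A1}, each $u\in\mathcal A$ determines a unique solution $X^u$ of
\eqref{state}.

\begin{problem}\label{prob}
Minimize $J(u)$ over those $u\in\mathcal A$ for which
$X^u(T)\in L^2(\Omega;H_\theta)$ and $\E[\phi(X^u(T))]=0$.
\end{problem}

In both Theorem \ref{thm:smp} and Theorem \ref{thm:fail}, the requirement
$X^u(T)\in L^2(\Omega;H_\theta)$ will hold for every $u\in\mathcal A$.

\section{The critical exponent}

The threshold comes from a one-dimensional variational problem. For
$\theta\in(0,1)$ put
\begin{equation}\label{D}
D_\kappa(\theta)=\sup_{R>0}\ \sup_{0\ne\psi\in C^1[0,R]}
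\frac{2\int_0^R\rho^{-\theta}\psi\psi'\,d\rho-2\kappa R^{-\theta}\psi(R)^2}
{\int_0^R\rho^{-\theta}(\psi^2+\psi'^2)\,d\rho}.
\end{equation}
For $\delta\in(0,1)$ we also write
\begin{align*}
Q_{\theta,\delta}(\psi,R)&=\int_0^R\rho^{-\theta}
\big[2\psi\psi'-\delta(\psi^2+\psi'^2)\big]d\rho-2\kappa R^{-\theta}\psi(R)^2,\\
\mathcal R_{\theta,\delta}f&=f'-\frac{\theta f}{\rho}-\frac{(1-f)^2}{\delta}+\delta .
\end{align*}
Then $D_\kappa(\theta)\le\delta$ if and only if $Q_{\theta,\delta}(\psi,R)\le0$ for
all $\psi$ and $R$. If $f,\psi\in C^1[0,R]$ and $f(0)=0$, integrating
$(\rho^{-\theta}f\psi^2)'$ over $(0,R)$ gives
\begin{equation}\label{picone}
Q_{\theta,\delta}(\psi,R)=R^{-\theta}\psi(R)^2\big(f(R)-2\kappa\big)
-\int_0^R\rho^{-\theta}\Big[\psi^2\mathcal R_{\theta,\delta}f
+\frac1\delta\big((1-f)\psi-\delta\psi'\big)^2\Big]d\rho .
\end{equation}

\begin{definition}
A $(\theta,\delta)$-profile is a function $f\in C^1[0,\infty)$ with $f(0)=0$,
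$0\le f\le2\kappa$, and $\mathcal R_{\theta,\delta}f\ge0$ on $(0,\infty)$.
\end{definition}

A candidate is obtained from Kummer's function. The entire function
\begin{equation}\label{kummer}
\psi_{\theta,\delta}(\rho)=\ee^{-\rho}\,
{}_1F_1\Big(-\frac{\theta(1+\delta)}{2\delta};-\theta;2\rho\Big)
\end{equation}
solves $\rho\psi''-\theta\psi'+(\theta/\delta-\rho)\psi=0$, with $\psi(0)=1$ and
$\psi'(0)=1/\delta$. Before its first positive zero, define
\[
f_{\theta,\delta}=1-\delta\,\psi_{\theta,\delta}'/\psi_{\theta,\delta}.
\]
Then $f_{\theta,\delta}(0)=0$ and $\mathcal R_{\theta,\delta}f_{\theta,\delta}=0$. For
$R$ in this interval, \eqref{picone} becomes
\begin{equation}\label{Qkummer}
Q_{\theta,\delta}(\psi_{\theta,\delta},R)
=R^{-\theta}\psi_{\theta,\delta}(R)^2\big(f_{\theta,\delta}(R)-2\kappa\big).
\end{equation}

\begin{lemma}\label{lem:profile}
For $\theta,\delta\in(0,1)$ the following are equivalent:
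\textup{(a)} $D_\kappa(\theta)\le\delta$;
\textup{(b)} $f_{\theta,\delta}\le2\kappa$ on its interval of definition;
\textup{(c)} a $(\theta,\delta)$-profile exists.
If they hold, then $\psi_{\theta,\delta}>0$ on $[0,\infty)$, and
$f_{\theta,\delta}$ is a profile which is positive on $(0,\infty)$.
\end{lemma}

\begin{proof}
Formula \eqref{picone} gives (c)$\Rightarrow$(a), and \eqref{Qkummer} gives
(a)$\Rightarrow$(b). Assume (b) and drop the subscripts. Then
$\psi'/\psi\ge(1-2\kappa)/\delta$, so $\psi$ has no positive zero. The equation
$\mathcal Rf=0$ gives $(1-\theta)f'(0)=1/\delta-\delta>0$. At a positive zero of
$f$ it would give $f'=1/\delta-\delta>0$, which is impossible at the first such
zero. Hence $f>0$ on $(0,\infty)$ and $f$ is a profile.
\end{proof}

The next lemma identifies the extremal function, from which the counterexamples
will be built.

\begin{lemma}\label{lem:extremal}
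Let $\theta\in(0,1)$ and $\delta=D_\kappa(\theta)$. Then
$\theta/(2-\theta)\le\delta\le\theta$. Write $\psi=\psi_{\theta,\delta}$.
\begin{enumerate}
\item[(i)] If $\kappa\ge1/(2-\theta)$, then $\delta=\theta/(2-\theta)$ and
$\psi(\rho)=(1+2\rho/\theta)\ee^{-\rho}$. In this case put $R=\infty$.
\item[(ii)] If $\kappa<1/(2-\theta)$, then $\delta>\theta/(2-\theta)>2\kappa-1$ and
\begin{equation}\label{root}
\delta\psi_{\theta,\delta}'(R)+(2\kappa-1)\psi_{\theta,\delta}(R)=0,
\qquad\text{where } R=\frac{2\kappa\theta\delta}{\delta^2-(2\kappa-1)^2}.
\end{equation}
\end{enumerate}
In both cases, with $R^{-\theta}\psi(R)^2=0$ when $R=\infty$,
\begin{equation}\label{balance}
\int_0^R\rho^{-\theta}(\psi^2-\psi'^2)d\rho=0,\qquad
\int_0^R\rho^{-\theta}(\psi\psi'-\delta\psi^2)d\rho=\kappa R^{-\theta}\psi(R)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\theta/(\theta+2\rho)$ and $\delta_0=\theta/(2-\theta)$. A direct computation
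gives $\mathcal R_{\theta,\theta}(1-h)=(h-\theta)^2/\theta$. So $1-h$ is a
$(\theta,\theta)$-profile, and $\delta\le\theta$. Next,
\[
\psi_{\theta,\delta_0}=(1+2\rho/\theta)\ee^{-\rho},\qquad
f_{\theta,\delta_0}=(1+\delta_0)(1-h).
\]
By \eqref{Qkummer}, $Q_{\theta,\delta_0}(\psi_{\theta,\delta_0},R)\to0$ as
$R\to\infty$. Hence $\delta\ge\delta_0$. Since
$\sup f_{\theta,\delta_0}=1+\delta_0=2/(2-\theta)$, Lemma \ref{lem:profile} shows
that $\delta=\delta_0$ exactly when $\kappa\ge1/(2-\theta)$.

Suppose that $\kappa<1/(2-\theta)$, so that $0\le2\kappa-1<\delta_0<\delta$. Take
$\delta_k\uparrow\delta$ with $\delta_0<\delta_k<\delta$, $k\ge1$. By Lemma
\ref{lem:profile}, $f_{\theta,\delta_k}$ reaches $2\kappa$ at a first point $R_k$.
Its derivative there is nonnegative, so
\[
\frac{2\kappa\theta}{R_k}\ge\delta_k-\frac{(2\kappa-1)^2}{\delta_k}
\ge\delta_0-\frac{(2\kappa-1)^2}{\delta_0}>0 .
\]
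Thus a subsequence of $R_k$ has a finite limit $R$. The function \eqref{kummer}
and its derivative are jointly continuous in $(\delta,\rho)$, and $\psi>0$. Hence
$f_{\theta,\delta}(R)=2\kappa$, and in particular $R>0$. Since
$f_{\theta,\delta}\le2\kappa$, we also have $f_{\theta,\delta}'(R)=0$. These two
equations give \eqref{root}.

In both cases the quotient in \eqref{D} equals $\delta$ at $(\psi,R)$. Let $N$ and
$N'$ be the integrals of $\rho^{-\theta}\psi^2$ and $\rho^{-\theta}\psi'^2$ over
$(0,R)$. For $c>0$ the quotient at $(\psi(c\,\cdot),R/c)$ is
$\delta(N+N')/(c^{-1}N+cN')$. It is at most $\delta$ for every $c$; when
$R=\infty$ this follows by truncation. Therefore $N=N'$, and \eqref{balance}
follows.
\end{proof}

\begin{theorem}\label{thm:exponent}
The function $D_\kappa$ is a continuous, strictly increasing bijection of $(0,1)$.
The number
\[
\theta_*=D_\kappa^{-1}(\alpha/M)
\]
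satisfies $\alpha/M\le\theta_*\le2\alpha/(\alpha+M)$, with equality on the right if
and only if $\kappa\ge(\alpha+M)/(2M)$. If $\kappa<(\alpha+M)/(2M)$, then $\theta_*$
is the smallest $\theta\in(0,1)$ that satisfies \eqref{root} with
$\delta=\alpha/M$.
\end{theorem}

\begin{proof}
Let $\theta<\theta'$ and $\delta=D_\kappa(\theta)$. In case (i) of Lemma
\ref{lem:extremal} we have $D_\kappa(\theta')\ge\theta'/(2-\theta')>\delta$. In case
(ii), suppose that $D_\kappa(\theta')\le\delta$. Then $f=f_{\theta',\delta}$
satisfies $f\le2\kappa$ and
$\mathcal R_{\theta,\delta}f=(\theta'-\theta)f/\rho>0$. By \eqref{picone},
$Q_{\theta,\delta}(\psi_{\theta,\delta},R)<0$, which contradicts \eqref{balance}. So
$D_\kappa$ is strictly increasing.

It is lower semicontinuous, being a supremum of continuous functions. If $f$ is a
$(\theta,\delta)$-profile, then $f/\rho$ is bounded. Hence for
$\delta'\in(\delta,1)$ it is a $(\theta',\delta')$-profile for all $\theta'$ near
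$\theta$. This gives upper semicontinuity. The bounds
$\theta/(2-\theta)\le D_\kappa(\theta)\le\theta$ give surjectivity and the bounds on
$\theta_*$.

Now let $\delta=\alpha/M$ and $\theta_0=2\alpha/(\alpha+M)$, so that
$\theta_0/(2-\theta_0)=\delta$. By Lemma \ref{lem:extremal}, $\theta_*=\theta_0$ if
and only if $\kappa\ge1/(2-\theta_0)=(\alpha+M)/(2M)$. If $\theta_*\ne\theta_0$, then
case (ii) applies to $\theta_*$, so $\theta_*$ satisfies \eqref{root}. For
$\theta<\theta_*$ we have $D_\kappa(\theta)<\delta$. Then $\psi_{\theta,\delta}>0$,
and $f_{\theta,\delta}<2\kappa$ by \eqref{Qkummer}, so \eqref{root} does not hold.
\end{proof}

\section{Stochastic maximum principle}

In this section Assumptions \ref{ass:op} and \ref{ass:coef} hold and
$0<\theta<\theta_*$. We begin with the linear equation
\begin{equation}\label{linear}
dY=[AY+L_1Y+F]dt+[BY+L_2Y+G]dW+\int_E[L_3(e)Y(t-)+\Sigma(e)]\tilde\mu(de,dt)
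\end{equation}
on $[t_0,t_1]\subset[0,T]$. The $L_i$ are uniformly bounded, weakly predictable
operators on $H$. The free terms are predictable and square integrable, and
$Y(t_0)\in L^2(\Omega,\mathscr F_{t_0};H)$.

\begin{lemma}\label{lem:terminal}
The solution of \eqref{linear} satisfies
\begin{align*}
\E\|Y(t_1)\|_\theta^2\le{}&K\min\big\{\E\|Y(t_0)\|_\theta^2,\
(t_1-t_0)^{-\theta}\E|Y(t_0)|^2\big\}\\
&+K\,\E\int_{t_0}^{t_1}(t_1-t)^{-\theta}\big(|F|^2+|G|^2+|\Sigma|_\nu^2\big)dt .
\end{align*}
The constant does not depend on $t_0,t_1$, and it depends on the $L_i$ only
through their bound.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:A1}, $\sup_t\E|Y(t)|^2$ is bounded by the right-hand side. Since
$\theta<1$, so is $\E\int(t_1-t)^{-\theta}|Y|^2dt$. We may therefore move the terms
$L_iY$ into the free terms and assume $L_i=0$.

Let $\delta=D_\kappa(\theta)<\alpha/M$ and let $f$ be a $(\theta,\delta)$-profile. For
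$\eps\in(0,1)$, to be chosen below, define
\[
\pi(s,\xi)=s^{-\theta}f(Ms\xi)+\eps(s+\xi^{-1})^{-\theta},\qquad s,\xi>0 .
\]
Since $0\le f(\rho)\le\min\{2\kappa,K\rho\}$, we have
\begin{equation}\label{pibounds}
\eps(s+\xi^{-1})^{-\theta}\le\pi(s,\xi)\le
\min\{(2\kappa+\eps)s^{-\theta},K\xi^\theta\}.
\end{equation}
For real $y,z$, the inequality $\mathcal R_{\theta,\delta}f\ge0$ gives
\begin{align*}
-M\Big(f'-\frac{\theta f}\rho\Big)y^2-2fyz
&\le\delta My^2-2yz+2(1-f)yz-\frac M\delta(1-f)^2y^2\\
&\le\delta My^2-2yz+\frac\delta Mz^2 .
\end{align*}
Also $\xi^{-1}(s+\xi^{-1})^{-\theta-1}\le s^{-\theta}$. Consequently
\begin{equation}\label{pointwise}
-\xi^{-1}(\partial_s\pi)y^2-2\pi yz\le
s^{-\theta}\Big[\delta My^2+\frac\delta Mz^2-2yz+\eps(2y^2+z^2)\Big].
\end{equation}

Fix $\tau>0$. Put $s=t_1+\tau-t$ and $P(t)=\pi(s,\Lambda)$, and define the
$H$-valued processes $y=\Lambda^{1/2}Y$ and $z=-\Lambda^{-1/2}AY$. The process
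$\Pi_nY$ is an $H$-valued semimartingale, and $P\Pi_n$ is $C^1$ in operator norm.
Apply It\^o's formula to $(P\Pi_nY,\Pi_nY)$, use \eqref{pibounds} and
\eqref{pointwise} in a spectral representation of $\Lambda$, and let $n\to\infty$
by dominated convergence. The result is
\begin{equation}\label{lyapunov}
\E(PY,Y)(t_1)\le\E(PY,Y)(t_0)+\E\int_{t_0}^{t_1}s^{-\theta}\,\Xi\,dt,
\end{equation}
where
\[
\Xi=\delta M|y|^2+\frac\delta M|z|^2-2(y,z)+\eps(2|y|^2+|z|^2)
+(2\kappa+\eps)\big(|BY+G|^2+|\Sigma|_\nu^2+2|Y||F|\big).
\]
By \eqref{coercive}, we have $|z|\le M|y|$, $|BY|\le K|y|$ and
$(y,z)\ge\alpha|y|^2+\kappa|BY|^2-\lambda_0|Y|^2$. The terms $2\kappa|BY|^2$ cancel,
and with $K$ independent of $\eps$ we obtain
\[
\Xi\le-\big[2(\alpha-\delta M)-K\eps\big]|y|^2+K|y||G|
+K\big(|Y|^2+|F|^2+|G|^2+|\Sigma|_\nu^2\big).
\]
Choose $\eps$ with $K\eps\le\alpha-\delta M$. Young's inequality gives
$\Xi\le K(|Y|^2+|F|^2+|G|^2+|\Sigma|_\nu^2)$. Insert this in \eqref{lyapunov}, use
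\eqref{pibounds} at both endpoints, and let $\tau\downarrow0$.
\end{proof}

Applying the lemma to \eqref{state} and to differences of solutions, we find that
$X^u(T)\in L^2(\Omega;H_\theta)$ for all $u\in\mathcal A$, and
\begin{equation}\label{lipschitz}
\E\|X^u(T)-X^v(T)\|_\theta^2+\E\sup_{t\le T}|X^u(t)-X^v(t)|^2
\le K\|u-v\|_{M^2_\theta}^2 .
\end{equation}
Hence $J(u)$ and $C(u):=\E[\phi(X^u(T))]$ are Lipschitz on bounded subsets of
$\mathcal A$.

The Hamiltonian is
\[
\mathcal H(t,x,u,p,q,r,\lambda)=(b(t,x,u),p)+(g(t,x,u),q)
+(\sigma(t,\cdot,x,u),r)_\nu+\lambda l(t,x,u).
\]
Let $(\bar u,\bar X)$ be an admissible pair and $(\lambda,\mu)\in\mathbb R^2$. A bar
over a function means evaluation at
$(t,\bar X(t-),\bar u(t),p(t-),q(t),r(t),\lambda)$. The adjoint equation is
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dp&=-[A^*p+B^*q+\bar{\mathcal H}_x]dt+q\,dW+\int_Er(e)\tilde\mu(de,dt),\\
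p(T)&=\zeta:=\lambda\Phi_x(\bar X(T))+\mu\phi_x(\bar X(T)).
\end{aligned}\right.
\end{equation}
In general $\zeta$ belongs only to $L^2(\Omega;H_{-\theta})$.

\begin{definition}\label{def:adjoint}
A solution of \eqref{adjoint} is a triple $(p,q,r)$ that solves the first line on
$[0,t_1]$, in the sense of Lemma \ref{lem:A2}, for every $t_1<T$, and satisfies
$p(t)\to\zeta$ in $L^2(\Omega;H_{-\theta})$ as $t\uparrow T$.
\end{definition}

\begin{lemma}\label{lem:adjoint}
Equation \eqref{adjoint} has a unique solution, and
$\E\int_0^T(T-t)^\theta(|p|^2+|q|^2+|r|_\nu^2)dt<\infty$. Let $Y$ solve
\eqref{linear} on $[0,T]$ with
$(L_1,L_2,L_3)=(\bar b_x,\bar g_x,\bar\sigma_x)$, $Y(0)=0$ and
$F,G,\Sigma\in M^2_\theta$. Then
\begin{equation}\label{duality}
\E\la\zeta,Y(T)\ra+\lambda\,\E\int_0^T(\bar l_x,Y)dt
=\E\int_0^T\big[(p,F)+(q,G)+(r,\Sigma)_\nu\big]dt .
\end{equation}
\end{lemma}

\begin{proof}
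For terminal value $0$ and free term $\lambda\bar l_x$, Lemma \ref{lem:A2} gives a
solution and the duality formula. By linearity it remains to treat an arbitrary
$\zeta\in L^2(\Omega,\mathscr F_T;H_{-\theta})$ with no free term.

Let $(p,q,r)$ solve this homogeneous equation on $[0,t_1]$, $t_1\le T$, in the
sense of Lemma \ref{lem:A2}. For every solution of \eqref{linear} on $[t_0,t_1]$
with the above $L_i$, we have
\[
\E(p(t_1),Y(t_1))=\E(p(t_0),Y(t_0))
+\E\int_{t_0}^{t_1}\big[(p,F)+(q,G)+(r,\Sigma)_\nu\big]dt .
\]
Bound the left side by Lemma \ref{lem:terminal}, and take the supremum separately
over $Y(t_0)$, $G$ and $\Sigma$. This gives
\begin{equation}\label{backward}
\sup_{t\le t_1}\E\big[\|p(t)\|_{-\theta}^2+(t_1-t)^\theta|p(t)|^2\big]
+\E\int_0^{t_1}(t_1-t)^\theta(|q|^2+|r|_\nu^2)dt
\le K\,\E\|p(t_1)\|_{-\theta}^2 .
\end{equation}
Letting $t_1\uparrow T$ proves uniqueness.

For existence, solve the equation with terminal values $\Pi_n\zeta$. By
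\eqref{backward} with $t_1=T$, the solutions $(p_n,q_n,r_n)$ form a Cauchy sequence
in the norms on the left. In particular $p_n(t_1)$ converges in $L^2(\Omega;H)$ for
each $t_1<T$. By Lemma \ref{lem:A2}, the limit is a solution on $[0,t_1]$. The
terminal condition holds because $p_n(t)$ converges in
$L^2(\Omega;H_{-\theta})$ uniformly in $t$. Formula \eqref{duality} passes to the
limit by the Cauchy--Schwarz inequality with weights $(T-t)^{\pm\theta}$.
\end{proof}

\begin{theorem}\label{thm:smp}
Let Assumptions \ref{ass:op} and \ref{ass:coef} hold with $0<\theta<\theta_*$, and
let $(\bar u,\bar X)$ be optimal for Problem \ref{prob}. Then there are
$\lambda\ge0$ and $\mu\in\mathbb R$, with $\lambda^2+\mu^2=1$, such that the
solution of \eqref{adjoint} satisfies
\begin{equation}\label{mp}
(\bar{\mathcal H}_u(t),v-\bar u(t))_U\ge0\quad\text{for all }v\in U_{ad},
\qquad dt\otimes d\mathbb P\text{-a.e.}
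\end{equation}
\end{theorem}

\begin{proof}
Let $v\in\mathcal A$, $u^\eps=\bar u+\eps(v-\bar u)$ and $X^\eps=X^{u^\eps}$. Let
$Y^v$ be the process of Lemma \ref{lem:adjoint} with
$(F,G,\Sigma)=(\bar b_u,\bar g_u,\bar\sigma_u)(v-\bar u)$. Write $b_x^\eps$,
$b_u^\eps$, and so on, for the averages of the derivatives over the segment from
$(\bar X,\bar u)$ to $(X^\eps,u^\eps)$. Then $\eps^{-1}(X^\eps-\bar X)-Y^v$ solves
\eqref{linear} with $(L_1,L_2,L_3)=(b_x^\eps,g_x^\eps,\sigma_x^\eps)$, with
\[
F=(b_x^\eps-\bar b_x)Y^v+(b_u^\eps-\bar b_u)(v-\bar u),
\]
and with the analogous $G$ and $\Sigma$. These terms tend to zero in measure, by
\eqref{lipschitz} and the continuity of the derivatives. They are dominated by
$K(|Y^v|+\|v-\bar u\|_U)$, so they tend to zero in $M^2_\theta$. By Lemmas
\ref{lem:terminal} and \ref{lem:A1} and Assumption \ref{ass:coef}, the right
derivatives of $J(u^\eps)$ and $C(u^\eps)$ at $\eps=0$ exist and equal
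\begin{align*}
J'(v)&=\E\la\Phi_x(\bar X(T)),Y^v(T)\ra
+\E\int_0^T\big[(\bar l_x,Y^v)+(\bar l_u,v-\bar u)_U\big]dt,\\
C'(v)&=\E\la\phi_x(\bar X(T)),Y^v(T)\ra .
\end{align*}

Both are affine in $v$. So the set
$\{(J'(v)+a,C'(v)):v\in\mathcal A,\ a\ge0\}\subset\mathbb R^2$ is convex and
contains $0$. Suppose that $0$ is an interior point. Then there are
$v_\pm\in\mathcal A$ with $J'(v_\pm)<0$ and $\pm C'(v_\pm)>0$. On the segment
$[v_-,v_+]$ the difference quotients of $J$ are Lipschitz in $v$, uniformly in
$\eps$, so they converge uniformly. For small $\eps$ we thus have
$J(u^\eps)<J(\bar u)$ for all $v$ in the segment, while $C(u^\eps)$ has opposite
signs at its ends. The intermediate value theorem gives a feasible control with
smaller cost, a contradiction.

The set therefore has a supporting line at $0$. That is, there is a unit vector
$(\lambda,\mu)$ with $\lambda\ge0$ and $\lambda J'(v)+\mu C'(v)\ge0$ for all
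$v\in\mathcal A$. By \eqref{duality},
\[
\E\int_0^T(\bar{\mathcal H}_u,v-\bar u)_U\,dt\ge0,\qquad v\in\mathcal A .
\]
To obtain \eqref{mp}, take $v=v_01_S+\bar u1_{S^c}$, where $S$ is any predictable
set and $v_0$ runs through a countable dense subset of $U_{ad}$.
\end{proof}

\begin{remark}
Let $H=L^2(0,\pi)$ and $V=H_0^1(0,\pi)$. Point evaluation is continuous on
$H_\theta$ for $\theta>\frac12$. Under the condition $\kappa=1$ of \cite{MST},
Theorem \ref{thm:smp} therefore covers constraints on point values of $X(T)$
whenever $M<3\alpha$. The same triple shows why the time weight is needed. For
$dX=-\Lambda X\,dt+u\,dW$ with $X(0)=0$, we have
$\E\|X(T)\|_\theta^2=\E\int_0^T\|\ee^{-(T-t)\Lambda}u\|_\theta^2dt$, and the norm of
$\ee^{-s\Lambda}:H\to H_\theta$ is comparable to $s^{-\theta/2}$ as $s\to0$.
\end{remark}

\section{Counterexamples}

In this section $H=L^2(0,\pi)$ and $V=H_0^1(0,\pi)$, with $\|x\|_V=|x'|$. Thus
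$\Lambda e_n=n^2e_n$, where $(e_n)_{n\ge1}$ is the orthonormal sine basis. Let $H'$
be the closed span of $\{e_n:n\ge3\}$.

We first construct a linear equation whose solution moves energy to ever higher
modes as the final time approaches. The following summation lemma turns its
energy balance into the integrals in \eqref{balance}.

\begin{lemma}\label{lem:sum}
Let $0<\gamma<\gamma'<1$, and let $a_n\ge0$ satisfy
\begin{equation}\label{counting}
\sum_{n^2\le\xi}a_n=\frac{\xi^{1-\gamma}}{1-\gamma}+O(\xi^{1-\gamma'}),\qquad\xi\ge1 .
\end{equation}
Suppose that $R<\infty$ and $F\in C^1[0,R]$, or that $R=\infty$,
$F\in C^1[0,\infty)$ and $F,F'$ decay exponentially. Then, uniformly in $s>0$,
\[
\sum_{sn^2\le R}a_nF(sn^2)=s^{\gamma-1}\int_0^R\rho^{-\gamma}F(\rho)d\rho
+O(s^{\gamma'-1}).
\]
\end{lemma}

\begin{proof}
The error $\Delta(\xi)$ in \eqref{counting} is $O(\xi^{1-\gamma'})$ also for
$0<\xi<1$. Write $F(\rho)=F(R)-\int_\rho^RF'$. The error in the conclusion is then
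$F(R)\Delta(R/s)-\int_0^RF'(\rho)\Delta(\rho/s)d\rho$, where the first term is absent
if $R=\infty$.
\end{proof}

\begin{theorem}\label{thm:linear}
There are operators $\hat A,\hat B$ on the time interval $[0,1]$, in the triple
generated by $V\cap H'\subset H'$, and a vector
$y_0\in H'\cap\bigcap_\beta H_\beta$, with the following properties. The operators
are predictable for the filtration of $W$ and satisfy \eqref{coercive} with
$\lambda_0=0$. The solution of
\[
dY=\hat AY\,dt+\hat BY\,dW,\qquad Y(0)=y_0,
\]
satisfies $\mathbb P(Y(1)\notin H_{\theta_*})\ge\frac12$.
\end{theorem}

\begin{proof}
In this proof $\theta=\theta_*$, $\delta=\alpha/M$ and $s=M(1-t)\in(0,M]$. Let
$\psi$ and $R$ be given by Lemma \ref{lem:extremal}. Choose $\eta$ with
\begin{equation}\label{eta}
\frac{2\theta}{1+\theta}<\eta<\min\Big\{1,\theta+\frac15\Big\}.
\end{equation}
This is possible because $2\theta/(1+\theta)-\theta\le3-2\sqrt2<\frac15$. Note that
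$\eta>\theta$ and $\eta/(2-\eta)>\theta\ge\delta$.

For a process $Z$ on $[0,1)$ written as
\[
dZ=-\Lambda^{1/2}z\,dt+w\,dW,\qquad y=\Lambda^{1/2}Z,
\]
define the two margins
\[
\Gamma_1=M^2|y|^2-|z|^2,\qquad\Gamma_2=(y,z)-\alpha|y|^2-\kappa|w|^2 .
\]
They are quadratic in $Z$, and they add over processes supported on disjoint sets
of modes. We shall build a process whose margins are nonnegative with probability
at least $\frac12$, and then fit the operators to it.

\smallskip\noindent\emph{Step 1: deterministic paths.}
Let $\gamma\in(0,1)$, and let $\varphi$ be a polynomial times a decaying
exponential. Put
\[
Z^{\gamma,\varphi}(t)=\sum_n2n^{-\gamma-1/2}\varphi(sn^2)e_n,
\]
where $n$ runs either through the even or through the odd integers $n\ge4$. The
coordinates of $y$ and $z$ are $y_n=2n^{1/2-\gamma}\varphi(sn^2)$ and
$z_n=2Mn^{1/2-\gamma}\varphi'(sn^2)$, and $w=0$. Let $a_n=4n^{1-2\gamma}$ on the
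chosen indices and $a_n=0$ elsewhere. Then \eqref{counting} holds for
$\gamma<\gamma'<\min\{1,\gamma+\frac12\}$, and Lemma \ref{lem:sum} gives
\begin{equation}\label{margins}
\begin{aligned}
\Gamma_1&=M^2s^{\gamma-1}\int_0^\infty\rho^{-\gamma}(\varphi^2-\varphi'^2)d\rho
+O(s^{\gamma'-1}),\\
\Gamma_2&=Ms^{\gamma-1}\int_0^\infty\rho^{-\gamma}
(\varphi\varphi'-\delta\varphi^2)d\rho+O(s^{\gamma'-1}).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 2: a path with positive margins.}
Choose $c\in(0,1)$ with $c\eta/(2-\eta)>\delta$, and let
$\varphi(\rho)=(1+2c\rho/\eta)\ee^{-c\rho}$. Apply \eqref{balance} with exponent
$\eta$ and $\kappa=1$, and rescale. For $\gamma=\eta$, the two integrals in
\eqref{margins} are then $\int_0^\infty\rho^{-\eta}\varphi^2d\rho$ multiplied by
$1-c^2$ and by $c\eta/(2-\eta)-\delta$, respectively. So both margins of
$Z^{\eta,\varphi}$, taken on the odd modes, are at least $c_1s^{\eta-1}-K$ for some
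$c_1>0$.

For $a=(\alpha+M)/2$, the path $\ee^{-9at}e_3$ has $z=ay$. Its margins are bounded
below by a positive constant. Adding a large multiple of it to
$Z^{\eta,\varphi}$, we obtain a deterministic path $Z^{\rm odd}$, supported on the
odd modes $n\ge3$, with
\begin{equation}\label{reserve}
\Gamma_i(Z^{\rm odd})\ge c_1s^{\eta-1},\qquad i=1,2,\quad0\le t<1 .
\end{equation}

\smallskip\noindent\emph{Step 3: the singular part.}
We construct $Z^{\rm even}$ on the even modes $n\ge4$ such that, almost surely,
\begin{equation}\label{main}
|\Gamma_i(Z^{\rm even})|\le K(\omega)s^{\eta-1}\quad(i=1,2,\ 0\le t<1),\qquad
\sum_nn^{2\theta}\lim_{t\uparrow1}(Z^{\rm even}(t),e_n)^2=\infty,
\end{equation}
where $K(\omega)$ is a finite random variable. If $R=\infty$, take
$Z^{\rm even}=Z^{\theta,\psi}$. Then \eqref{main} follows from \eqref{margins} with
$\gamma'=\eta$, from \eqref{balance}, and from $\psi(0)=1$.

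If $R<\infty$, we let the noise load the modes one after another. Fix an even
$n_0\ge4$ with $R/(n_0-2)^2<M$. For even $n\ge n_0$ put
\[
I_n=\Big\{t:\frac R{n^2}<s\le\frac R{(n-2)^2}\Big\},\qquad
dG_n=\big(MR^{-\theta}s^{\theta-1}\big)^{1/2}1_{I_n}\,dW,\quad G_n(0)=0,
\]
and define
\[
Z^{\rm even}(t)=\sum_n\psi(R\wedge sn^2)G_n(t)e_n .
\]
On compact subsets of $[0,1)$ this is a finite sum. We have
\[
y_n=n\psi(R\wedge sn^2)G_n(t),\qquad
z_n=Mn\psi'(sn^2)G_n(t)1_{\{sn^2\le R\}},\qquad
|w|^2=MR^{-\theta}\psi(R)^2s^{\theta-1}+O(1).
\]
The intervals $I_n$ are disjoint, so the $G_n(1)$ are independent centered
Gaussian variables. Their variances are
\[
\theta^{-1}\big[(n-2)^{-2\theta}-n^{-2\theta}\big]=4n^{-2\theta-1}(1+O(1/n)).
\]
Put $a_n=n^2G_n(1)^2$ for these indices and $a_n=0$ otherwise. By Doob's
inequality and \eqref{eta},
\begin{equation}\label{doob}
\sum_nn^{4\eta-4}\,\E\sup_t\big(n^2G_n(t)^2\big)^2
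\le K\sum_nn^{-2+4(\eta-\theta)}<\infty .
\end{equation}
Hence the series $\sum n^{2\eta-2}(a_n-\E a_n)$ of independent centered terms
converges almost surely. Kronecker's lemma gives
$\sum_{n\le m}(a_n-\E a_n)=o(m^{2-2\eta})$. Together with the formula for the
variances, this shows that \eqref{counting} holds almost surely with
$(\gamma,\gamma')=(\theta,\eta)$.

At time $t$, the modes with $sn^2\le R$ have $G_n(t)=G_n(1)$. The only other mode
that can be nonzero is the one with $t\in I_n$. By \eqref{doob},
$\sup_tn^2G_n(t)^2=o(n^{2-2\eta})$ almost surely, and $n^2$ is comparable to $1/s$
on $I_n$. This mode therefore contributes $O(s^{\eta-1})$ to $|y|^2$, and nothing
to $z$. Lemma \ref{lem:sum} now gives, almost surely,
\begin{align*}
\Gamma_1&=M^2s^{\theta-1}\int_0^R\rho^{-\theta}(\psi^2-\psi'^2)d\rho+O(s^{\eta-1}),\\
\Gamma_2&=Ms^{\theta-1}\Big[\int_0^R\rho^{-\theta}(\psi\psi'-\delta\psi^2)d\rho
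-\kappa R^{-\theta}\psi(R)^2\Big]+O(s^{\eta-1}).
\end{align*}
The leading terms vanish by \eqref{balance}. The series in \eqref{main} equals
$\sum n^{2\theta-2}a_n$. If it converged, Kronecker's lemma would give
$\sum_{n\le m}a_n=o(m^{2-2\theta})$, contrary to \eqref{counting}. This proves
\eqref{main}.

\smallskip\noindent\emph{Step 4: the operators.}
Choose a constant $L>0$ so that $\Omega_0=\{K(\omega)\le c_1L^2\}$ has probability
at least $\frac12$. Put $Z=Z^{\rm even}+LZ^{\rm odd}$ and $y_0=Z(0)$. The vector
$y_0$ is deterministic and lies in every $H_\beta$. The processes $y,z,w$
associated with $Z$ are predictable, and $y\ne0$ because of the mode $e_3$. By
\eqref{reserve} and \eqref{main}, both margins of $Z$ are nonnegative on
$[0,1)\times\Omega_0$.

On the predictable set where $t<1$ and both margins are nonnegative, define
\[
Sh=\frac{(y,z)h+(y,h)z-(z,h)y}{|y|^2},\qquad
\hat A=-\Lambda^{1/2}S\Lambda^{1/2},\qquad
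\hat Bx=\frac{(y,\Lambda^{1/2}x)}{|y|^2}\,w .
\]
Off this set let $\hat A=-\alpha\Lambda$ and $\hat B=0$, which satisfy
\eqref{coercive}.

On this set $Sy=z$, so $\hat AZ=-\Lambda^{1/2}z$ and $\hat BZ=w$. Let $z^\perp$ be
the part of $z$ orthogonal to $y$. Then $S$ is the sum of $(y,z)|y|^{-2}I$ and a
skew-adjoint operator of norm $|z^\perp|/|y|$. Hence $\|S\|\le|z|/|y|\le M$.
Moreover,
\[
-\la\hat Ax,x\ra=\frac{(y,z)}{|y|^2}\|x\|_V^2
\ge\Big(\alpha+\kappa\frac{|w|^2}{|y|^2}\Big)\|x\|_V^2
\ge\alpha\|x\|_V^2+\kappa|\hat Bx|^2 .
\]
So \eqref{coercive} holds everywhere with $\lambda_0=0$.

Let $\tau$ be the infimum of the times at which a margin of $Z$ is negative, with
$\tau=1$ if there is none. This is a stopping time. For $t_1<1$, the processes $Y$
and $Z$ solve the same equation on $[0,\tau\wedge t_1]$. It\^o's formula for
$|Y-Z|^2$ and \eqref{coercive} show that they agree there. On $\Omega_0$ we have
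$\tau=1$. Since $Y$ is continuous in $H$, \eqref{main} gives $Y(1)\notin H_\theta$
almost surely on $\Omega_0$.
\end{proof}

\begin{remark}
If $B=0$, then \eqref{coercive} holds with $\kappa=1$, and Lemma
\ref{lem:terminal} applies for all $\theta<2\alpha/(\alpha+M)$. Thus when
$\kappa<(\alpha+M)/(2M)$, the loss of regularity in Theorem \ref{thm:linear} cannot
be produced by a drift operator alone, even a random one.
\end{remark}

Theorem \ref{thm:linear} shows that the constraint may be undefined. One could
still hope that the maximum principle survives whenever the control problem and
its adjoint equation make sense. Our last result shows that it does not.

\begin{theorem}\label{thm:fail}
Let $\theta_*\le\theta<1$. There is an instance of Problem \ref{prob} in
$H_0^1(0,\pi)\subset L^2(0,\pi)$, with $T=4$, $U_{ad}=[-1,1]^2$, $g=\sigma=0$ and
$\phi(x)=\|x\|_\theta^2-1$, that satisfies Assumptions \ref{ass:op} and
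\ref{ass:coef} and has the following properties.
\begin{enumerate}
\item[(i)] The drift $b$ is $C^\infty$ in $(x,u)$, and each of its derivatives is
bounded. The map $u\mapsto X^u(T)$ is bounded and continuous from $\mathcal A$ to
$L^2(\Omega;H_\theta)$.
\item[(ii)] The control $\bar u=0$ is the unique optimal control.
\item[(iii)] For every $(\lambda,\mu)$, the terminal value in \eqref{adjoint}
belongs to $V$, and the adjoint equation has a solution on all of $[0,T]$ in the
sense of Lemma \ref{lem:A2}.
\item[(iv)] If $(\lambda,\mu)\ne(0,0)$, no solution of \eqref{adjoint} in the sense
of Definition \ref{def:adjoint} satisfies \eqref{mp}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Take $\hat A,\hat B,y_0,Y$ from Theorem \ref{thm:linear},
driven by $W(3+\cdot)-W(3)$. For $t<1$, the variable
$\ee^{-\alpha(1-t)\Lambda}Y(t)$ belongs to $L^2(\Omega;H_\theta)$. As $t\uparrow1$ it
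converges almost surely in $H$ to $Y(1)$, and $\E\|Y(1)\|_\theta^2=\infty$. By
Fatou's lemma we can choose $t_j\in(0,1)$, $j\ge0$, such that
\[
Y^j=\ee^{-\alpha(1-t_j)\Lambda}Y(t_j)\quad\text{satisfies}\quad
2^{j^2}\le N_j:=\big(\E\|Y^j\|_\theta^2\big)^{1/2}<\infty .
\]
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(m)=0$ for $|m|\le\frac14$ and
$\chi(m)=1$ for $|m|\ge\frac12$. Put
\[
c_j(m)=\sqrt2\,N_j^{-1}\chi(2^jm).
\]
Each derivative of $c_j$ is bounded uniformly in $j$. Let $\iota$ be a function of
$W(2)-W(1)$ with $\mathbb P(\iota=j)=2^{-j-1}$ for $j\ge0$.

Let $A$ and $B$ vanish on $e_1$ and $e_2$. On $V\cap H'$ put
\[
(A,B)(t)=\begin{cases}(\hat A,\hat B)(t-3),&3<t\le3+t_\iota,\\
(-\alpha\Lambda,0),&\text{otherwise}.\end{cases}
\]
Then Assumption \ref{ass:op} holds with $\lambda_0=4\alpha$. Finally let $x_0=e_1$
and
\begin{gather*}
b(t,x,u)=1_{[0,1]}(t)(u_1e_1+u_2e_2)
+1_{(2,3]}(t)\,c_\iota\big((x,e_2)\big)\big[y_0+\alpha(t-2)\Lambda y_0\big],\\
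l(t,x,u)=\|u\|_U^2,\qquad\Phi(x)=(x,e_2-2e_1).
\end{gather*}
Assumption \ref{ass:coef} holds, and $b$ has the stated smoothness.

\smallskip\noindent\emph{Proof of} (i). For $u\in\mathcal A$ put
$m_i=\int_0^1u_i\,dt\in[-1,1]$. The component of $X^u$ in $H'$ vanishes on $[0,2]$
and equals $(t-2)c_\iota(m_2)y_0$ on $[2,3]$. The equation is linear on $[3,4]$, so
\[
X^u(4)=(1+m_1)e_1+m_2e_2+c_\iota(m_2)Y^\iota .
\]
The pair $(m_1,m_2)$, the index $\iota$ and the sequence $(Y^j)$ are independent.
Therefore
\begin{equation}\label{energy}
\E\|X^u(4)\|_\theta^2=\E\big[(1+m_1)^2+4^\theta m_2^2+h(m_2)\big],\qquad
h(m)=\sum_{j\ge0}2^{-j}\chi(2^jm)^2\le2 .
\end{equation}
This proves boundedness. The same computation for the difference of two states
proves continuity, because
\[
\sum_j2^{-j}\big(\chi(2^jm)-\chi(2^jm')\big)^2
\le\sum_j2^{-j}\min\{1,K4^j|m-m'|^2\}\le K|m-m'| .
\]

\smallskip\noindent\emph{Proof of} (ii). We have $h(0)=0$, so $\bar u=0$ is
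feasible. If $2^{-j-1}<|m|\le2^{-j}$, then $h(m)\ge2^{-j}\ge|m|$. Thus
$h(m)\ge|m|$ on $[-1,1]$. For a feasible control, \eqref{energy} gives
\[
-2\,\E m_1=\E\big[m_1^2+4^\theta m_2^2+h(m_2)\big]\ge\E|m_2| .
\]
Consequently
\[
J(u)-J(0)=\E\int_0^4\|u\|_U^2dt+\E[m_2-2m_1]\ge\E\int_0^4\|u\|_U^2dt .
\]

\smallskip\noindent\emph{Proof of} (iii) \emph{and} (iv). The optimal state is
$\bar X\equiv e_1$. Along it $\bar b_x=0$ and $\bar l_x=0$, and
\[
\zeta=2(\mu-\lambda)e_1+\lambda e_2\in V .
\]
Since $A^*e_1=A^*e_2=0$, the constant triple $(\zeta,0,0)$ solves \eqref{adjoint}
on $[0,4]$.

Let $(p,q,r)$ be any solution in the sense of Definition \ref{def:adjoint}. For
$i=1,2$ we have $Ae_i=0$ and $Be_i=0$, so $(p(t),e_i)$ is a martingale on $[0,4)$.
It converges in $L^2$ to the constant $(\zeta,e_i)$, and hence equals that
constant. It follows that
\[
\bar{\mathcal H}_u(t)=\big(2(\mu-\lambda),\lambda\big),\qquad0<t<1 .
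\]
As $\bar u=0$ is an interior point of $U_{ad}$, condition \eqref{mp} requires this
vector to vanish. That forces $\lambda=\mu=0$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

We state the standard results used above. They hold under Assumption
\ref{ass:op} on every interval $[t_0,t_1]\subset[0,T]$, with constants independent
of the interval. For the forward equation see \cite{Gy,TM}, and for the backward
equation see \cite[Section 3.2]{LW}. The product rule is the polarized form of
the It\^o formula of \cite{GK}. A solution is an adapted c\`adl\`ag $H$-valued
process for which the norms below are finite and the equation holds in $V^*$. The
integrands $q$ and $r$ are predictable.

\begin{lemma}\label{lem:A1}
Let $F(t,x)$, $G(t,x)$ and $\Sigma(t,x)$ take values in $H$, $H$ and
$L^2(E,\nu;H)$, respectively. Suppose that they are predictable, uniformly
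Lipschitz in $x\in H$, and square integrable at $x=0$. For each initial value in
$L^2(\Omega,\mathscr F_{t_0};H)$, the equation
\[
dY=[AY+F(t,Y)]dt+[BY+G(t,Y)]dW+\int_E\Sigma(t,Y(t-))(e)\tilde\mu(de,dt)
\]
has a unique solution, and
\[
\E\sup_t|Y|^2+\E\int_{t_0}^{t_1}\|Y\|_V^2dt\le
K\,\E\Big[|Y(t_0)|^2+\int_{t_0}^{t_1}
\big(|F(t,0)|^2+|G(t,0)|^2+|\Sigma(t,0)|_\nu^2\big)dt\Big].
\]
If $\Sigma=0$, then $Y$ has continuous paths in $H$.
\end{lemma}

\begin{lemma}\label{lem:A2}
Let $\Psi(t,p,q,r)$ be $H$-valued, predictable, uniformly Lipschitz on
$H\times H\times L^2(E,\nu;H)$, and square integrable at the origin. For each
terminal value in $L^2(\Omega,\mathscr F_{t_1};H)$, the equation
\[
dp=-[A^*p+B^*q+\Psi(t,p,q,r)]dt+q\,dW+\int_Er(e)\tilde\mu(de,dt)
\]
has a unique solution. The map $t\mapsto p(t)$ is continuous in $L^2(\Omega;H)$,
and
\[
\E\sup_t|p|^2+\E\int_{t_0}^{t_1}\big(\|p\|_V^2+|q|^2+|r|_\nu^2\big)dt
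\le K\,\E\Big[|p(t_1)|^2+\int_{t_0}^{t_1}|\Psi(t,0,0,0)|^2dt\Big].
\]
If $Y$ is as in Lemma \ref{lem:A1}, and the coefficients are evaluated along the
solutions, then
\[
\E(p(t_1),Y(t_1))-\E(p(t_0),Y(t_0))
=\E\int_{t_0}^{t_1}\big[(p,F)+(q,G)+(r,\Sigma)_\nu-(\Psi,Y)\big]dt .
\]
\end{lemma}

\end{document}
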